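\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\head}[1]{\bigskip\noindent\textsc{#1:} }
\newcommand{\pf}[1]{\bigskip\noindent\textbf{Proof of #1:} }
\newcommand{\QED}{\textit{Q.E.D.}}
\begin{document}

\title{Double Cross-Fitting as a Bilinear Form:\\ A Short Proof of Fast Remainder Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Newey and Robins (2018) showed that a doubly cross-fit spline estimator of the expected conditional covariance, and of the partially linear projection built from it, has a fast remainder and is efficient under minimal smoothness. We give a short proof. The estimator is a bilinear form in a matrix that depends only on the covariates. This matrix annihilates splines on both sides, has ones on its diagonal, and differs from the identity by a bounded matrix of small rank. One identity then displays the four terms of the remainder, with no analysis of the first step estimation errors. A separate short argument recovers the Newey and Robins bounds for other average linear functionals and removes the logarithmic factors from the plug-in bounds.

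\bigskip\noindent Keywords: Cross-fitting, semiparametric efficiency, regression splines, bilinear forms.
\end{abstract}

\section{Introduction}

Many parameters that can be estimated at the root-n rate are averages involving unknown regression functions. The expected conditional covariance, the coefficients of a partially linear projection, and the mean of an outcome missing at random are of this kind. When the regressions are rough, the way the sample is divided among them can determine whether the root-n rate is reached.

Newey and Robins (2018), henceforth NR, proposed the doubly cross-fit doubly robust (DCDR) estimator, which fits two regressions on separate subsamples and averages over a third. Their main result, Theorem 5 of NR, is that for the expected conditional covariance and the partially linear projection this estimator has the remainder rate that Donald and Newey (1994) obtained in a correctly specified partially linear model. It is therefore efficient under the minimal smoothness condition of Robins et al.\ (2009), which had previously called for the higher order estimators of Robins et al.\ (2008).

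In this paper we prove that theorem in about a page. We observe that the DCDR estimator is the Donald and Newey estimator with a different residual-maker matrix, and that double cross-fitting makes every diagonal element of this matrix equal to one. The diagonal is the only place where the Donald and Newey argument needs a correct model, so their argument goes through without one.

The earlier proofs that we know of work with the errors of the two fitted regressions. NR combine two stochastic equicontinuity lemmas with four lemmas on series estimation errors (their Lemmas 1, 6, and A2--A5), and then treat the inverted matrix separately. McClean, Balakrishnan, Kennedy, and Wasserman (2024) give an expansion for general first steps whose remainder involves a spectral radius. They bound that radius through covariances of fitted values at pairs of test points, and reprove the spline result in their Appendix H. Fisher and Fisher (2023) extend the NR analysis to conditional estimands, and McGrath and Mukherjee (2022) compute biases and variances for wavelet first steps. Our proof needs no equicontinuity lemma, no convergence rate for a fitted regression, and no uniform bound on a least squares projection. All groups of observations are treated at once, and one lemma covers both the score and the inverted matrix.

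Several of the ingredients are borrowed. The decomposition of a bilinear form conditional on the covariates comes from Donald and Newey (1994) and Cattaneo, Jansson, and Newey (2018). Removing bias by controlling a diagonal is the principle of the jackknife and leave-out estimators of Angrist, Imbens, and Krueger (1999), Kline, Saggio, and S{\o}lvsten (2020), and Chao, Swanson, and Woutersen (2023). Fisher and Fisher (2023, Section 1.1) motivate double cross-fitting by a bias calculation conditional on the covariates, and Gradina (2026) uses quadratic forms in a single cross-fit smoother to study the design of folds. What we add is that the DCDR matrix has all the properties these arguments require, so that they yield the full theorem.

We also prove the NR bounds for general average linear functionals, their Theorems 2, 4, 7, and 8. These proofs keep the NR division of the coefficient error into noise and approximation error, but condition on the spline regressors in place of the covariates. For the Haar basis the approximation part is then exactly zero. This replaces the combinatorial moment calculation in their Lemma A1.

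Section 2 explains the idea, and Section 3 gives the estimators and assumptions. Sections 4, 5, and 6 state the results for the plug-in estimator, the partially linear projection, and the general DCDR estimator. The main theorem is in Section 5, and its proof opens the Appendix and can be read by itself.

To state the goal, let $z_1,\dots,z_n$ be i.i.d. An estimator $\hat\beta$ has influence function $\psi$ and remainder $\Delta_n$ if
\begin{equation}\label{exp}
\sqrt n(\hat\beta-\beta_0)=\frac1{\sqrt n}\sum_{i=1}^n\psi(z_i)+O_p(\Delta_n).
\end{equation}
When $K$ splines approximate the two nuisance functions at rates $K^{-\zeta_\gamma}$ and $K^{-\zeta_\alpha}$, the fast remainder is
\begin{equation}\label{fast}
\bar\Delta_n^*=\sqrt nK^{-\zeta_\gamma-\zeta_\alpha}+K^{-\zeta_\gamma}+K^{-\zeta_\alpha}+\sqrt{K/n}.
\end{equation}

\section{Cross-Fitting and the Diagonal of a Bilinear Form}

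Consider estimating $E[Cov(a_i,y_i|x_i)]$. Let $P$ be the $n\times K$ matrix of spline regressors, and let $a$ and $y$ be the $n$-vectors of observations. Fitted values are linear in the dependent variable. Thus the cross-fit predictions of $y$ and $a$ are $\hat Sy$ and $\tilde Sa$, for $n\times n$ matrices $\hat S$ and $\tilde S$ determined by the covariates. The average product of residuals is
\[
a^TMy/n,\qquad M=(I-\tilde S)^T(I-\hat S).
\]
Write $a$ and $y$ each as the sum of a spline, an approximation error ($e_a$ or $e_y$), and a disturbance with conditional mean zero ($\eta$ or $\varepsilon$). Least squares reproduces a spline exactly, in or out of sample. The spline parts therefore drop out, leaving
\[
a^TMy-\eta^T\varepsilon=e_a^TMe_y+\eta^TMe_y+e_a^TM\varepsilon+\eta^T(M-I)\varepsilon .
\]
After division by $\sqrt n$, the four terms on the right give the four terms of (\ref{fast}), in the same order, provided that the last has conditional mean zero. That mean is
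\[
\sum_{i=1}^n(M_{ii}-1)Cov(a_i,y_i|x_i).
\]

Without sample splitting, $M=I-P(P^TP)^{-1}P^T$ and $\sum_i(M_{ii}-1)=-K$. This is the own observation bias. Donald and Newey (1994) escape it because their model sets the relevant conditional covariance to zero. With single cross-fitting, $\tilde S=\hat S$ and $M_{jj}-1=\sum_i\hat S_{ij}^2$, which also sums to order $K$. NR call this the nonlinearity bias. With double cross-fitting, no two of $I$, $\hat S$, and $\tilde S$ have a nonzero element in the same position. Then $M_{jj}=1$ for every $j$, and the mean vanishes whatever the conditional covariance may be.

\section{Average Linear Functionals and Their Estimators}

We use the framework of NR. Let $\gamma_0(x)=E[y_i|x_i=x]$ and $\beta_0=E[m(z_i,\gamma_0)]$, where $m(z,\gamma)-m(z,0)$ is linear in $\gamma$. Three examples are the expected conditional covariance, with $m=a[y-\gamma(x)]$; the missing data mean, with $x=(a,w)$, $a$ the indicator of being observed, $y=0$ when $a=0$, and $m=\gamma(1,w)$; and the weighted average derivative, with $m=\int\omega(x)\gamma(x)dx$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $K$.

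\head{Assumption 1} \textit{For some square integrable $\alpha_0$, $E[m(z_i,\gamma)-m(z_i,0)]=E[\alpha_0(x_i)\gamma(x_i)]$ for every square integrable $\gamma$.}

\bigskip
The influence function is $\psi(z)=m(z,\gamma_0)-\beta_0+\alpha_0(x)[y-\gamma_0(x)]$.

Let $I_1,\dots,I_L$ be a nonrandom partition of $\{1,\dots,n\}$, with $L$ fixed. For group $\ell$, the functions $\gamma_0$ and $\alpha_0$ are fitted on nonrandom index sets $\hat I_\ell$ and $\tilde I_\ell$. The sets $I_\ell,\hat I_\ell,\tilde I_\ell$ have sizes $\bar n_\ell,\hat n_\ell,\tilde n_\ell$, and $\bar F_\ell,\hat F_\ell,\tilde F_\ell$ denote averages over them. For a $K$-vector of splines $p(x)$, let $\bar\Sigma_\ell,\hat\Sigma_\ell,\tilde\Sigma_\ell$ be the corresponding averages of $pp^T$, and let $v(z)$ have elements $m(z,p_k)-m(z,0)$. The first steps are
\[
\hat\gamma_\ell=p^T\hat\delta_\ell,\quad\hat\delta_\ell=\hat\Sigma_\ell^-\hat F_\ell\{py\},\qquad
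\tilde\alpha_\ell=p^T\tilde\delta_{\ell\alpha},\quad\tilde\delta_{\ell\alpha}=\tilde\Sigma_\ell^-\tilde F_\ell\{v\},
\]
where the minus sign denotes a generalized inverse. The plug-in and DCDR estimators are
\[
\hat\beta=\sum_{\ell=1}^L\frac{\bar n_\ell}n\bar F_\ell\{m(z,\hat\gamma_\ell)\},\qquad
\tilde\beta=\sum_{\ell=1}^L\frac{\bar n_\ell}n\bar F_\ell\{m(z,\hat\gamma_\ell)+\tilde\alpha_\ell(x)[y-\hat\gamma_\ell(x)]\}.
\]

\head{Assumption 2} \textit{For the DCDR estimator, $I_\ell,\hat I_\ell,\tilde I_\ell$ partition $\{1,\dots,n\}$ for each $\ell$. For the plug-in estimator, $\hat I_\ell$ is the complement of $I_\ell$ and the $\bar n_\ell$ differ by at most one. Each of these sets has at least $cn$ elements.}

\head{Assumption 3} \textit{$p(x)=\tau q(w)$, where $\tau$ and $w$ are functions of $x$ and i) $w_i$ has a density on $[0,1]^r$ that is bounded and bounded away from zero; ii) $q$ is a tensor product b-spline basis of degree $\kappa$ with approximately evenly spaced knots; iii) $\lambda_{\min}(E[qq^T])\ge c$ and $\sup_w\|q(w)\|^2\le CK$; iv) $\tau_i$ is bounded and $E[\tau_i^2|w_i]\ge c$.}

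\bigskip
The multiplier $\tau$, which NR also denote by $a$, is the observation indicator in the missing data example and is one in the others. We call a function of $x$ Holder of order $s>0$ if it equals $\tau$ times a function of $w$ with that smoothness. As in Section 2 and Lemma A1 of NR, a \textit{Haar basis} consists of constant multiples of indicators of disjoint sets. This is the case $\kappa=0$, $\tau\in\{0,1\}$.

\head{Assumption 4} \textit{$\gamma_0$ is Holder of order $s_\gamma$ and $\alpha_0$ is Holder of order $s_\alpha$.}

\head{Assumption 5} \textit{$Var(y_i|x_i)\le C$, $K\to\infty$, and $K\ln(K)/n\to0$.}

\bigskip
Let $\zeta_\gamma=\min\{s_\gamma,\kappa+1\}/r$ and $\zeta_\alpha=\min\{s_\alpha,\kappa+1\}/r$. By Assumption 3, $\lambda_{\min}(E[pp^T])\ge c$. We may therefore normalize $E[pp^T]=I$ while keeping $\|p\|^2\le CK$, and a Haar basis remains a Haar basis. Let $\gamma_K=p^T\delta$ and $\alpha_K=p^T\delta_\alpha$ be the population projections, with $\delta=E[p\gamma_0]$ and $\delta_\alpha=E[p\alpha_0]=E[v]$.

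\head{Assumption 6} \textit{$E[vv^T]\le Cd_KI$ and $E[\{m(z_i,\gamma_K)-m(z_i,\gamma_0)\}^2]=O(K^{-2\zeta_m})$.}

\bigskip
We write $D=1+d_K$ and $\Delta_n^m=\sqrt{DK/n}+K^{-\zeta_m}$. The norm of a matrix is its operator norm.

We cite three standard facts, each of which NR also use.
\begin{itemize}
\item[(F1)] If $g$ is Holder of order $s$, then $\sup_x|g-p^Tb|\le CK^{-\min\{s,\kappa+1\}/r}$ for some $b$ (Schumaker, 2007, Chapter 12).
\item[(F2)] If $p_1,\dots,p_N$ are i.i.d.\ $K$-vectors with $E[p_ip_i^T]=I$, $\|p_i\|^2\le CK$, $K\ge2$, and $K\ln(K)/N\to0$, then $\|N^{-1}\sum_ip_ip_i^T-I\|=O_p(\sqrt{K\ln(K)/N})$ (Rudelson, 1999; Belloni et al., 2015, Lemma 6.2).
\item[(F3)] The $L_2$ projection onto the span of $q$, under a density that is bounded and bounded away from zero, is bounded in the supremum norm uniformly in $K$ (Huang, 2003).
\end{itemize}
Let $\mathcal A_n$ be the event that all the subsample second moment matrices have their eigenvalues in $[1/2,3/2]$. It depends only on the $p(x_i)$, and $\Pr(\mathcal A_n)\to1$ by (F2). The main theorem uses only (F1) and this consequence of (F2).

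\section{The Plug-in Estimator}

One statement covers Theorems 2 and 4 of NR.

\head{Theorem 1} \textit{Under Assumptions 1--6, $\hat\beta$ satisfies (\ref{exp}) with
\[
\Delta_n=\bar\Delta_n^*+\Delta_n^m+\sqrt{K/n}\,K^{1/2-\zeta_\gamma}.
\]
For a Haar basis the last term may be omitted.}

\bigskip
For general splines NR have an extra factor $\sqrt{\ln K}$ in the last term, and their proof rests on a theorem of Ichimura and Newey (2017) that we do not need. For the Haar basis they have an extra term $K^{-\zeta_\gamma}\ln(n)$ and require $K[\ln(n)]^2/n\to0$. Both are removed here. The next result does the same for their Corollary 3.

\head{Corollary 2} \textit{Suppose Assumptions 1--5 hold in one of the three examples. For the conditional covariance let $E[a_i^2|x_i]\le C$, and for missing data let $\Pr(a_i=1|w_i)\ge c$. Then Assumption 6 holds with $\Delta_n^m=O(\bar\Delta_n^*)$, so the Haar plug-in estimator has remainder $\bar\Delta_n^*$.}

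\section{Partially Linear Projection}

Now let $a_i$ be a vector of fixed dimension, and define
\[
\eta_i=a_i-E[a_i|x_i],\qquad H=E[\eta_i\eta_i^T],\qquad\beta_0=H^{-1}E[\eta_iy_i].
\]
Let $u_i=y_i-a_i^T\beta_0$, $\lambda_0(x)=E[u_i|x_i=x]$, and $\varepsilon_i=u_i-\lambda_0(x_i)$. No partially linear model is assumed. The definition of $\beta_0$ gives $E[\eta_i\varepsilon_i]=0$, but $E[\eta_i\varepsilon_i|x_i]$ need not be zero.

For $i\in I_\ell$ let
\[
\hat S_{ij}=1(j\in\hat I_\ell)\,p(x_i)^T\hat\Sigma_\ell^-p(x_j)/\hat n_\ell,\qquad
\tilde S_{ij}=1(j\in\tilde I_\ell)\,p(x_i)^T\tilde\Sigma_\ell^-p(x_j)/\tilde n_\ell .
\]
Let $A$ and $P$ have rows $a_i^T$ and $p(x_i)^T$. The estimator of NR is the instrumental variables regression of the residuals $(I-\hat S)y$ on $(I-\hat S)A$, with instruments $(I-\tilde S)A$. That is,
\begin{equation}\label{est}
\tilde\beta=(A^TMA)^{-1}A^TMy,\qquad M=(I-\tilde S)^T(I-\hat S).
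\end{equation}
The first lemma is linear algebra, and is the only step that uses the sample splitting.

\head{Lemma 3} \textit{Under Assumption 2, on the event $\mathcal A_n$,
\[
\text{i) }MP=0\text{ and }P^TM=0;\quad\text{ii) }M_{jj}=1\text{ for all }j;\quad\text{iii) }\|M\|\le C;\quad\text{iv) }\sum_{i\ne j}M_{ij}^2\le CK.
\]}

The second applies to any matrix with these properties.

\head{Lemma 4} \textit{Let $M$ be a function of $X=(x_1,\dots,x_n)$ that satisfies i)--iv) with probability approaching one. Let $a_i$ and $u_i$ be any square integrable scalar functions of $z_i$ with bounded conditional variances given $x_i$. Let $\eta_i$ and $\varepsilon_i$ be their deviations from their conditional means, and let $\rho_a$ and $\rho_u$ be the root mean square distances of those means from the span of $p$. Then
\[
\frac{a^TMu}{\sqrt n}=\frac1{\sqrt n}\sum_{i=1}^n\eta_i\varepsilon_i+O_p\big(\sqrt n\rho_a\rho_u+\rho_u+\rho_a+\sqrt{K/n}\big).
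\]}

With $u=y$, the two lemmas and (F1) already give the fast remainder for the expected conditional covariance. Applying them to both factors of (\ref{est}) gives the main theorem.

\head{Theorem 5} \textit{Suppose Assumptions 2, 3, and 5 hold, $\lambda_0$ is Holder of order $s_\gamma$, and the components of $E[a_i|x_i=x]$ are Holder of order $s_\alpha$. Suppose also that $\|Var(a_i|x_i)\|\le C$, $E[\|a_i\|^4]<\infty$, $H$ is nonsingular, and $\Omega=E[\eta_i\eta_i^T\varepsilon_i^2]$ is finite. Then
\[
\sqrt n(\tilde\beta-\beta_0)=\frac1{\sqrt n}\sum_{i=1}^nH^{-1}\eta_i\varepsilon_i+O_p(\bar\Delta_n^*).
\]}

This is Theorem 5 of NR. The two moment conditions on $a_i$ are not additional restrictions: NR take $a_i$ to be bounded in their Assumption 3, and their proof invokes both a bounded conditional second moment and a finite fourth moment.

If $\kappa+1\ge\max\{s_\gamma,s_\alpha\}$ and $s_\gamma+s_\alpha>r/2$, then $K$ of order $n/[\ln(n)]^2$ satisfies Assumption 5 and makes $\bar\Delta_n^*\to0$. The estimator is then asymptotically normal with the efficient variance $H^{-1}\Omega H^{-1}$.

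\section{The Doubly Robust Estimator}

For a general functional, $\tilde\alpha_\ell$ need not be the regression of an observed variable on $p$, so Lemma 4 does not apply. The conditioning argument behind Theorem 1 does apply, and gives Theorems 7 and 8 of NR together.

\head{Theorem 6} \textit{Under Assumptions 1--6, the DCDR estimator of Section 3 satisfies (\ref{exp}) with
\[
\Delta_n=\bar\Delta_n^*+\Delta_n^m+\sqrt{\frac{DK^3[\ln(K)]^2}{n^3}}\,K^{1/2-\zeta_\gamma}.
\]
For a Haar basis the last term may be omitted.}

\bigskip
The rates are those of NR, and the Haar case no longer requires $K[\ln(n)]^2/n\to0$. When $d_K$ is bounded and $\zeta_m=\zeta_\gamma$, the term $\Delta_n^m$ is absorbed by $\bar\Delta_n^*$. We do not settle whether the last term can be omitted for other splines.

\section{Appendix}

Since $\Pr(\mathcal A_n)\to1$, we argue on $\mathcal A_n$ throughout. Bounds on conditional second moments are converted to $O_p$ bounds by the conditional Markov inequality. The first three proofs make up the entire proof of the main theorem.

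\pf{Lemma 3} Let $P_\ell$ and $\hat P_\ell$ consist of the rows of $P$ in $I_\ell$ and $\hat I_\ell$. The rows $I_\ell$ of $\hat S$ contain the block
\[
B_\ell=P_\ell(\hat P_\ell^T\hat P_\ell)^{-1}\hat P_\ell^T
\]
in the columns $\hat I_\ell$, and zeros elsewhere. This block has rank at most $K$, and
\[
B_\ell\hat P_\ell=P_\ell,\qquad
\|B_\ell\|^2=\|P_\ell(\hat P_\ell^T\hat P_\ell)^{-1}P_\ell^T\|\le3\bar n_\ell/\hat n_\ell .
\]
Hence $\hat SP=P$, $\|\hat S\|^2\le\sum_\ell\|B_\ell\|^2\le C$, and $\hat S$ has rank at most $LK$. The same holds for $\tilde S$, which gives i) and iii).

Because $I_\ell,\hat I_\ell,\tilde I_\ell$ are disjoint, $\hat S_{jj}=\tilde S_{jj}=0$ and $\tilde S_{ij}\hat S_{ij}=0$ for all $i,j$. Therefore
\[
M_{jj}=1-\hat S_{jj}-\tilde S_{jj}+\sum_i\tilde S_{ij}\hat S_{ij}=1,
\]
which is ii). Finally, $M-I=-\hat S-\tilde S^T(I-\hat S)$ has rank at most $2LK$ and bounded norm. The sum of its squared elements is the sum of its squared singular values, so it is at most $CK$. This gives iv). \QED

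\pf{Lemma 4} Using the population projections of the conditional means on $p$, write $a=Pb_a+e_a+\eta$ and $u=Pb_u+e_u+\varepsilon$. Here $e_a$ and $e_u$ are functions of $X$, with $E\|e_a\|^2=n\rho_a^2$ and $E\|e_u\|^2=n\rho_u^2$. Condition on $X$, on the event where i)--iv) hold. By i) and ii),
\[
a^TMu-\eta^T\varepsilon=e_a^TMe_u+\eta^TMe_u+e_a^TM\varepsilon+\sum_{i<j}(M_{ij}\eta_i\varepsilon_j+M_{ji}\eta_j\varepsilon_i).
\]
By iii) the first term is at most $C\|e_a\|\|e_u\|=O_p(n\rho_a\rho_u)$ in absolute value.

Given $X$, the pairs $(\eta_i,\varepsilon_i)$ are independent, with mean zero and bounded variances. The second and third terms thus have conditional second moments at most $C\|e_u\|^2=O_p(n\rho_u^2)$ and $C\|e_a\|^2=O_p(n\rho_a^2)$.

The summands of the last term are conditionally uncorrelated, because two distinct pairs of indices always leave an index unmatched. Its conditional second moment is therefore at most $C\sum_{i\ne j}M_{ij}^2\le CK$, by iv). Dividing by $\sqrt n$ gives the result. \QED

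\pf{Theorem 5} The components of $a_i$ and $u_i=y_i-a_i^T\beta_0$ have bounded conditional variances. By (F1), $\rho_a=O(K^{-\zeta_\alpha})$ for each component of $a_i$, and $\rho_u=O(K^{-\zeta_\gamma})$. Apply Lemmas 3 and 4 to each column of $A$ paired with $u$, and to each pair of columns of $A$. This gives
\[
\frac{A^TMu}{\sqrt n}=\frac1{\sqrt n}\sum_{i=1}^n\eta_i\varepsilon_i+O_p(\bar\Delta_n^*),\qquad
\frac{A^TMA}n=\frac1n\sum_{i=1}^n\eta_i\eta_i^T+O_p(K^{-2\zeta_\alpha}+n^{-1/2}).
\]
The rate $K^{-2\zeta_\alpha}+n^{-1/2}$ tends to zero and is $O(\bar\Delta_n^*)$. The fourth moment condition gives $n^{-1}\sum_i\eta_i\eta_i^T=H+O_p(n^{-1/2})$. Hence $(A^TMA/n)^{-1}$ is $O_p(1)$ and equals $H^{-1}+O_p(\bar\Delta_n^*)$. Also $n^{-1/2}\sum_i\eta_i\varepsilon_i=O_p(1)$, since $E[\eta_i\varepsilon_i]=0$ and $\Omega$ is finite. Substitute these into
\[
\sqrt n(\tilde\beta-\beta_0)=(A^TMA/n)^{-1}A^TMu/\sqrt n .\qquad\text{\QED}
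\]

\bigskip
The rest of the Appendix concerns general functionals, under Assumptions 1--6. Applying (F3) with the density proportional to $E[\tau^2|w]$ times that of $w$, and then (F1), gives
\[
\sup_x|\gamma_0-\gamma_K|\le CK^{-\zeta_\gamma},\qquad\sup_x|\alpha_0-\alpha_K|\le CK^{-\zeta_\alpha}.
\]
In particular $\alpha_K$ is bounded. Define
\[
e=y-\gamma_K(x),\qquad h=E[e\,|\,p(x)],\qquad\xi=v(z)-p(x)\alpha_K(x),\qquad\psi_K=m(z,\gamma_K)+\alpha_Ke-\beta_0 .
\]
Then $E[e^2|x]\le C$, and $h=E[\gamma_0-\gamma_K|p(x)]$ satisfies $|h|\le CK^{-\zeta_\gamma}$.

\head{Lemma A1} \textit{$n^{-1/2}\sum_{i=1}^n\{\psi_K(z_i)-\psi(z_i)\}=O_p(\bar\Delta_n^*+K^{-\zeta_m})$.}

\bigskip\noindent Proof: We have
\[
\psi_K-\psi=\{m(z,\gamma_K)-m(z,\gamma_0)\}+\alpha_0(\gamma_0-\gamma_K)+(\alpha_K-\alpha_0)e .
\]
The means of the first two terms cancel by Assumption 1. The third has mean $E[(\alpha_K-\alpha_0)(\gamma_0-\gamma_K)]=O(K^{-\zeta_\gamma-\zeta_\alpha})$. The three root mean squares are of orders $K^{-\zeta_m}$, $K^{-\zeta_\gamma}$, and $K^{-\zeta_\alpha}$. Chebyshev's inequality gives the result. \QED

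\bigskip
Fix a group and drop the subscript $\ell$. Let $F$ be the average over one of its subsamples, and let $b$ depend only on observations outside that subsample. For a $K$-vector $g(z)$ with $E[g]=0$ and $E[gg^T]\le C\sigma^2I$, computing second moments gives
\begin{equation}\label{rule}
\|Fg\|=O_p(\sigma\sqrt{K/n}),\qquad b^TFg=O_p(\sigma\|b\|/\sqrt n).
\end{equation}
This applies with $\sigma=1$ to $pe$ and $p\alpha_K-\delta_\alpha$, with $\sigma=\sqrt D$ to $v-\delta_\alpha$ and $\xi$, and with $\sigma=K^{-\zeta_\gamma}$ to $ph$.

Let $U=\hat\delta-\delta$, $V=\tilde\delta_\alpha-\delta_\alpha$, and $R=\hat\Sigma^-\hat F\{ph\}$. Then
\begin{equation}\label{normal}
\hat\Sigma U=\hat F\{pe\},\qquad\tilde\Sigma V=\tilde F\xi,\qquad\hat\Sigma R=\hat F\{ph\},
\end{equation}
so by (\ref{rule}),
\begin{equation}\label{norms}
\|U\|=O_p(\sqrt{K/n}),\qquad\|V\|=O_p(\sqrt{DK/n}),\qquad\|R\|=O_p(K^{-\zeta_\gamma}\sqrt{K/n}).
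\end{equation}

\head{Lemma A2} \textit{If $b$ is a function of $\{p(x_i):i\in\hat I\}$ and $\{z_i:i\notin\hat I\}$, then $b^T(U-R)=O_p(\|b\|/\sqrt n)$. For a Haar basis, $R=0$.}

\bigskip\noindent Proof: Given the listed variables, the $e_i-h_i$ for $i\in\hat I$ are independent, with mean zero and bounded variance. Thus $U-R=\hat\Sigma^{-1}\hat F\{p(e-h)\}$ has conditional mean zero and conditional variance at most $C\hat\Sigma^{-1}/\hat n\le CI/n$. This gives the first claim.

For a Haar basis, $p$ is constant on the set where $p_k\ne0$, and so is $h$. Since $E[p_kh]=E[p_ke]=0$, that constant value of $h$ is zero. Hence $ph=0$. \QED

\pf{Theorem 1} Let $b_1=\bar Fv-\delta_\alpha$ and $b_2=\hat F\{p\alpha_K\}-\delta_\alpha=\hat\Sigma\delta_\alpha-\delta_\alpha$. We have $m(z,\hat\gamma)=m(z,\gamma_K)+v^TU$, and (\ref{normal}) gives $\hat F\{\alpha_Ke\}=\delta_\alpha^T\hat\Sigma U$. Therefore
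\[
\bar F\{m(z,\hat\gamma)\}=\bar F\{m(z,\gamma_K)\}+\hat F\{\alpha_Ke\}+b_1^TU-b_2^T(U-R)-b_2^TR .
\]
By (\ref{rule}) and (\ref{norms}), $b_1^TU=O_p(\sqrt{DK}/n)$ and $\|b_2\|=O_p(\sqrt{K/n})$. Lemma A2 then gives $b_2^T(U-R)=O_p(\sqrt K/n)$. The last term is zero for a Haar basis, and is $O_p(K^{1-\zeta_\gamma}/n)$ in general by the Cauchy-Schwarz inequality.

Now multiply by $\bar n_\ell/\sqrt n$ and sum over $\ell$. The variable $\alpha_K(x_i)e_i/\sqrt n$ receives the weight $\sum_{\ell:\,i\notin I_\ell}\bar n_\ell/\hat n_\ell$, which is $1+O(1/n)$ uniformly in $i$ by Assumption 2. The $\alpha_K(x_i)e_i$ are independent with mean zero and bounded variance, so replacing the weights by one changes the sum by $O_p(1/n)$. Thus $\sqrt n(\hat\beta-\beta_0)$ equals $n^{-1/2}\sum_i\psi_K(z_i)$ up to the stated remainder, and Lemma A1 completes the proof. \QED

\pf{Corollary 2} In the three examples $E[\{m(z,\gamma)-m(z,0)\}^2]$ equals $E[a^2\gamma^2]$, $E[a\gamma^2/\Pr(a=1|w)]$, and $(E[\alpha_0\gamma])^2$ respectively. Each is at most $CE[\gamma^2]$. Taking $\gamma=p^Tb$ gives Assumption 6 with $d_K=1$, and taking $\gamma=\gamma_K-\gamma_0$ gives $\zeta_m=\zeta_\gamma$. Apply Theorem 1. \QED

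\pf{Theorem 6} Substituting $\hat\gamma=\gamma_K+p^TU$ and $\tilde\alpha=\alpha_K+p^TV$ gives
\[
\bar F\{m(z,\hat\gamma)+\tilde\alpha(y-\hat\gamma)\}-\beta_0
=\bar F\psi_K+U^T\bar F\xi+V^T\bar F\{pe\}-V^T\bar\Sigma(U-R)-V^T\bar\Sigma R .
\]
The second and third terms are $O_p(\sqrt{DK}/n)$ by (\ref{rule}) and (\ref{norms}). So is the fourth, by Lemma A2 with $b=\bar\Sigma V$. For a Haar basis the fifth is zero.

For other splines we split the fifth term as NR do in proving their Theorem 8. By (\ref{normal}),
\[
V^T\bar\Sigma R=V^T\bar\Sigma\hat F\{ph\}+(\tilde F\xi)^T\bar\Sigma(I-\hat\Sigma)R+V^T(I-\tilde\Sigma)\bar\Sigma(I-\hat\Sigma)R .
\]
The vector $\bar\Sigma V$ does not use the observations in $\hat I$, and $\bar\Sigma(I-\hat\Sigma)R$ does not use those in $\tilde I$. The first two terms are therefore $O_p(\sqrt{DK}/n)$ by (\ref{rule}) and (\ref{norms}). By (F2) and (\ref{norms}) the last is of order
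\[
\sqrt{\frac{DK}n}\cdot\frac{K\ln(K)}n\cdot K^{-\zeta_\gamma}\sqrt{\frac Kn}
=\frac1{\sqrt n}\sqrt{\frac{DK^3[\ln(K)]^2}{n^3}}\,K^{1/2-\zeta_\gamma}.
\]
Multiply by $\bar n_\ell/\sqrt n$, sum over $\ell$, and apply Lemma A1. \QED

\bigskip
\begin{center}\textbf{REFERENCES}\end{center}
\setlength{\parindent}{0cm}\setlength{\parskip}{.15cm}

\textsc{Angrist, J.D., G.W. Imbens, and A.B. Krueger} (1999): ``Jackknife Instrumental Variables Estimation,'' \textit{Journal of Applied Econometrics} 14, 57--67.

\textsc{Belloni, A., V. Chernozhukov, D. Chetverikov, and K. Kato} (2015): ``Some New Asymptotic Theory for Least Squares Series: Pointwise and Uniform Results,'' \textit{Journal of Econometrics} 186, 345--366.

\textsc{Cattaneo, M.D., M. Jansson, and W.K. Newey} (2018): ``Alternative Asymptotics and the Partially Linear Model with Many Regressors,'' \textit{Econometric Theory} 34, 277--301.

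\textsc{Chao, J.C., N.R. Swanson, and T. Woutersen} (2023): ``Jackknife Estimation of a Cluster-Sample IV Regression Model with Many Weak Instruments,'' \textit{Journal of Econometrics} 235, 1747--1769.

\textsc{Donald, S.G. and W.K. Newey} (1994): ``Series Estimation of Semilinear Models,'' \textit{Journal of Multivariate Analysis} 50, 30--40.

\textsc{Fisher, A. and V. Fisher} (2023): ``Three-way Cross-Fitting and Pseudo-Outcome Regression for Estimation of Conditional Effects and other Linear Functionals,'' arXiv:2306.07230.

\textsc{Gradina, I.} (2026): ``Fold Design for Cross-Fitting on Networks and Panels,'' arXiv:2612.01764.

\textsc{Huang, J.Z.} (2003): ``Local Asymptotics for Polynomial Spline Regression,'' \textit{Annals of Statistics} 31, 1600--1635.

\textsc{Ichimura, H. and W.K. Newey} (2017): ``The Influence Function of Semiparametric Estimators,'' CEMMAP working paper CWP06/17.

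\textsc{Kline, P., R. Saggio, and M. S{\o}lvsten} (2020): ``Leave-Out Estimation of Variance Components,'' \textit{Econometrica} 88, 1859--1898.

\textsc{McClean, A., S. Balakrishnan, E.H. Kennedy, and L. Wasserman} (2024): ``Double Cross-fit Doubly Robust Estimators: Beyond Series Regression,'' arXiv:2403.15175.

\textsc{McGrath, S. and R. Mukherjee} (2022): ``Nuisance Function Tuning and Sample Splitting for Optimally Estimating a Doubly Robust Functional,'' arXiv:2212.14857.

\textsc{Newey, W.K. and J.M. Robins} (2018): ``Cross-Fitting and Fast Remainder Rates for Semiparametric Estimation,'' arXiv:1801.09138.

\textsc{Robins, J.M., L. Li, E. Tchetgen, and A. van der Vaart} (2008): ``Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals,'' in \textit{Probability and Statistics: Essays in Honor of David A. Freedman}, Institute of Mathematical Statistics, 335--421.

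\textsc{Robins, J.M., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart} (2009): ``Semiparametric Minimax Rates,'' \textit{Electronic Journal of Statistics} 3, 1305--1321.

\textsc{Rudelson, M.} (1999): ``Random Vectors in the Isotropic Position,'' \textit{Journal of Functional Analysis} 164, 60--72.

\textsc{Schumaker, L.L.} (2007): \textit{Spline Functions: Basic Theory}, 3rd ed., Cambridge University Press.

\end{document}
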